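# The Control Cost of Private Sensing Errors in Multi-Hop Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Back-pressure schedulers for cognitive radio networks assume that all secondary users hold the same channel information. We determine the worst-case cost of dropping this assumption. The nodes have statistically identical, conditionally independent sensors, and each reading is wrong with probability at most $\delta$, both a priori and a posteriori. They know the statistics, share randomness, and face collision thresholds bounded away from zero. Let $H$ be the entropy of the channel information in one slot. For small $\delta$ and large $\delta H$, we prove that $\Theta(\delta H)$ control bits per slot are sufficient on every network, and necessary on some, to keep the throughput loss below a fixed, sufficiently small fraction. The lower bound holds on bounded-degree single-radio networks, where $o(\delta H)$ bits recover a vanishing share of the gain from sensing. Under general conflict graphs, the throughput can fall by any constant factor. In contrast, when the schedules are the matchings of a graph of maximum degree $\Delta$, as in single-hop networks, a perturbed max-weight rule loses only a fraction $O(\epsilon)$ with no per-slot control bits, once $\delta$ is below a threshold polynomial in $\epsilon$ and $1/\log(2\Delta)$.**

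## I. Introduction

In a cognitive radio network (CRN), secondary users (SUs) transmit on channels that primary users (PUs) leave idle, subject to limits on collisions. Building on back-pressure [2], Urgaonkar and Neely [3] obtained near-optimal throughput in single-hop CRNs. Xue and Ekici [1] did so in multi-hop CRNs. They named distributed scheduling and imperfect sensing as directions for further work.

The two directions interact. In [1], every SU knows the same vector of channel idle probabilities, so all SUs can compute the same schedule. If each SU misreads a small fraction of the channels, their schedules may differ everywhere. Backlogs change slowly and can be reconciled at leisure, but channel information may be stale one slot later. Does good sensing suffice for distributed scheduling? If not, how much must the nodes say to each other within a slot?

Earlier work treats sensing errors on one link [5]. It also characterizes the throughput region, and policies that attain it, when nodes hold delayed or local state information [6]-[8]. To our knowledge, it does not determine how the signaling needed to approach the centralized optimum scales with the sensing error and the network size.

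Two other lines of work are close to our methods.

- In agreement distillation [9]-[11], parties extract one common string from noisy copies of a source. For independent uniform bits, agreeing on $k$ bits costs order $\delta k$ bits of communication [11]. A scheduler has a weaker task, since it only has to avoid most of its local conflicts.
- The sensitivity of an algorithm measures its response to one worst-case change of the input. A $(1-\epsilon)$-approximate unweighted matching can be found with sensitivity $\Delta^{O(1/\epsilon)}$ [12], and constant-factor weighted matchings can be made Lipschitz [13]. Lower bounds have been derived from PCPs and codes [14], [15]. We need bounds for random inputs, many observers and interactive communication.

Our contributions, all under the sensor model of Section II, are the following.

1. On every network, one broadcast of $O(\delta H/\epsilon^2+1/\epsilon)$ bits per slot on average yields a fraction $1-8\epsilon$ of the optimal throughput, for $\delta\le\epsilon$ and with collision slack $3\epsilon$. The PU channels may be correlated.
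2. There are bounded-degree networks in the model of [1] on which $b$ bits per slot recover at most a share $O(\sqrt{(b+1)/(\delta H)})$ of the gain from sensing. Thus no fixed positive error probability is small enough for all networks to do without a control channel.
3. When the schedules are the matchings of a graph, a small enough $\delta$ does make per-slot control unnecessary. The required $\delta$ depends on the network only through the logarithm of the degree.

Section II gives the model. Sections III, IV and V present the three results in order. Section VI treats general interference and states the limitations, and Section VII concludes.

## II. Network Model

### A. PU Activity and Private Views

Time is slotted. There are $N$ secondary nodes with one transceiver each, $K$ commodities and $L$ channels. A *pair* $e=(m,n,l)$ is a directed link $(m,n)$ together with a channel $l$ that the link may access. As in [1], a *schedule* is a set of pairs no two of which share a node or a channel.

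Let $S_l(t)=1$ if the PU of channel $l$ is idle in slot $t$, and $S_l(t)=0$ otherwise. The environment is a finite, irreducible, aperiodic Markov chain $Z(t)$ that the SUs do not affect. It determines the *channel information* $\psi(t)=(P_1(t),\dots,P_L(t))$. Here $P_l(t)$ is the probability that $S_l(t)=1$, given $Z(t)$ and everything the SUs have seen and decided before transmitting in slot $t$. In [1], $Z(t)=\mathbf S(t-1)$.

Let $\pi$ be the stationary law of $\psi(t)$, and let $H$ be its entropy in bits. If each $P_l$ takes at most $q$ values, then $H\le L\log_2q$.

Node $n$ does not see $\psi(t)$. It sees a *view* $Y^n(t)$ in a finite subset of $[0,1]^L$. Given $\psi(t)$, the views are drawn afresh and independently from a common law $Q(\cdot|\psi(t))$. We assume that for $\psi\sim\pi$ and $Y\sim Q(\cdot|\psi)$,

$$\Pr(Y_l\ne P_l\mid\psi)\le\delta,\qquad \Pr(Y_l\ne P_l\mid Y)\le\delta\qquad\forall l,\tag{1}$$

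where $\delta>0$. For example, (1) holds if the $P_l$ are independent, each uniform on two values, and are misread independently with probability $\delta$. In general the channels may be correlated, and so may the errors of one node.

### B. Policies and Benchmark

The nodes know the statistics and share random bits. They may also use the *common history*, which consists of all views, arrivals, actions and transmission outcomes of earlier slots. This strengthens our lower bounds. Our algorithms use only one report of the backlogs every $T$ slots, with $T$ as large as desired.

In each slot the nodes may run an interactive protocol on an error-free broadcast channel. Given the common history and shared bits, its possible *transcripts* form a prefix-free set of binary strings. The *control rate* $b$ is the limit superior of the time-averaged expected transcript length.

Using its view and the transcript, each node then transmits on one pair, listens on one channel, or stays idle. A pair $(m,n,l)$ is *clear* if $m$ transmits on it, $n$ listens on $l$, and no other node transmits on $l$. The clear pairs form a schedule. A packet crosses a pair only if the pair is clear and $S_l(t)=1$. We set $C_l(t)=1$ if some node transmits on $l$ while $S_l(t)=0$, and $C_l(t)=0$ otherwise.

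Arrivals of commodity $c$ at node $n$ are i.i.d. over slots, with mean $\lambda_n^c$ and bound $A_{max}$. They are admitted or rejected at the end of the slot. The backlog $U_n^c(t)$ starts at zero and is always zero at the sink of $c$.

The benchmark is a central scheduler that knows $\psi(t)$ exactly. Its capacity region $\Lambda$ has the standard description [1], [4]. A vector $0\le r\le\lambda$ lies in $\Lambda$ if some randomized map from $\psi$ to a schedule, with a commodity for each pair, has two properties under $\pi$:

- The expected net outflow of commodity $c$ from each non-sink node $n$ is at least $r_n^c$.
- The collision probability on each channel $l$ is at most its threshold $\rho_l$.

For weights $a_n^c\in[0,1]$, put $R^*(a)=\max_{r\in\Lambda}\sum a_n^cr_n^c$, and write $R^*$ when all weights are one. The *throughput* of a policy with stable backlogs is the limit inferior of its time-averaged expected weighted admissions.

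## III. Control and Scheduling Algorithm for General Networks

We propose an algorithm ***BLUR***. One node deliberately adds errors to its own view, because a blurred view is cheaper to describe to the others.

### A. Algorithm Description

Fix $\epsilon\in[\delta,1/8]$, integers $1\le T\le V$, and $\eta=3\epsilon$. As in [1], [3], keep virtual queues

$$X_l(t+1)=[X_l(t)-\rho_l-\eta]^++C_l(t),\qquad X_l(0)=0.$$

Divide time into frames of $T$ slots. Within a frame, $U_n^c$ and $X_l$ denote the values at its start. Put

$$w_{mn}=\big[\max_c(U_m^c-U_n^c)-T\big]^+.$$

During the frame, link $(m,n)$ serves a maximizing commodity.

*1) Congestion Controller:* Node $n$ admits all arrivals of commodity $c$ if $U_n^c\le Va_n^c$, and none otherwise.

*2) Signaling:* Let $Q^*(\cdot|Y)$ be the posterior law of $\psi$ given a view, under $\pi$. Let $\Gamma_j(\cdot|Y)$ be the law obtained from $Y$ by applying $Q^*$ and then applying "$Q$ followed by $Q^*$" $j$ times. Let $I_j$ be the mutual information between a stationary view and its image under $\Gamma_j$.

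Since $I_0\le H$ and $I_j\ge0$, telescoping gives an index $0\le j<\lfloor\epsilon/\delta\rfloor$ with

$$I_j-I_{j+1}\le H/\lfloor\epsilon/\delta\rfloor\le2\delta H/\epsilon.\tag{2}$$

Fix this $j$. In each slot, the shared randomness gives every possible value $y$ of $\psi$ an independent unit exponential $E_y$ and an independent infinite random binary label.

Node 1 sets $p=\Gamma_j(\cdot|Y^1)$ and $W=\arg\min_yE_y/p(y)$, so that $W\sim p$. For another node with view $Y'$, put $p'=\Gamma_{j+1}(\cdot|Y')$ and $\iota=\log_2(p(W)/p'(W))$. Node 1 computes

$$\ell=\big\lceil\epsilon^{-1}\mathbb E[\iota^+\mid Y^1,W]+\log_2(1/\epsilon)\big\rceil,$$

with the expectation taken under the stationary law. It broadcasts $\ell$ in unary and then the first $\ell$ bits of the label of $W$, for a total of $2\ell+1$ bits.

Each other node takes as its estimate $\hat W$ the minimizer of $E_y/p'(y)$ among the values whose labels begin with these bits. Node 1 takes $\hat W=W$.

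*3) Scheduling Policy:* Let $M(y)$ be a schedule that maximizes

$$\sum_{(m,n,l)\in M}\big[(1-8\epsilon)w_{mn}y_l-X_l(1-y_l+\delta)\big]\tag{3}$$

and contains only positive terms, with ties broken by a fixed rule. Each node plays its own part in $M(\hat W)$.

### B. Performance Analysis

We say that an algorithm has *guarantee* $(\gamma,\eta)$ if the following hold for all weights $a$ and all $T\le V$:

- Every backlog is always at most $U_{max}=V+T(A_{max}+1)$.
- In any $t$ consecutive slots, channel $l$ suffers at most $(\rho_l+\eta)t+U_{max}/\delta+T$ collisions.
- The throughput is at least $\gamma R^*(a)-B(1/T+T/V)$, where $B$ does not depend on $T$ or $V$.

The last term vanishes when $V=T^2\to\infty$.

**Theorem 1:** *For every network satisfying (1) and every $\epsilon\in[\delta,1/8]$, **BLUR** has guarantee $(1-8\epsilon,3\epsilon)$ and control rate*

$$b\le4\delta H/\epsilon^2+5/\epsilon.$$

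*Remark 1:* If $\eta<\min_l\rho_l$, the original thresholds can be met by running the algorithm with $\rho_l-\eta$ in place of $\rho_l$. Thinning the benchmark policy shows that this costs at most a further factor $1-\eta/\min_l\rho_l$.

*Remark 2:* For $H$ independent uniform bits with independent errors, conveying the view of node 1 exactly takes order $\delta H\log(1/\delta)$ bits. Blurring removes the logarithm, which makes the bound tight. The exponential race is a finite version of the Poisson matching lemma [16]. The use of entropy increments in (2) is borrowed from the theory of random walks [17].

The next lemma reduces the analysis to one slot. A *slot rule* maps $w$, $X$, the current views and fresh shared randomness to a transcript and actions. Its *reward* is $\sum_{\text{clear}}w_{mn}S_l-\sum_lX_lC_l$.

**Lemma 1:** *Let $0\le\gamma\le1$. Suppose that, for all $w,X\ge0$, a slot rule transmits on $(m,n,l)$ only if $w_{mn}>\delta X_l$, and that its expected reward under $\pi$ is at least*

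$$\mathbb E\max_M\sum_{(m,n,l)\in M}\big[\gamma w_{mn}P_l-X_l(1-P_l)\big]-\eta\sum_lX_l.\tag{4}$$

*Then, with the frames, virtual queues and congestion controller above, it has guarantee $(\gamma,\eta)$.*

*Proof:* See Appendix A. ■

*Proof of Theorem 1:* We work in one slot with $\psi\sim\pi$.

*Accuracy of $W$.* The passage from $\psi$ to $W$ takes $2j+2\le2\epsilon/\delta$ steps, alternately $Q$ and $Q^*$. By (1), each step changes coordinate $l$ with probability at most $\delta$, whatever its starting point. The kernel "$Q$ followed by $Q^*$" is reversible with respect to $\pi$, so $(\psi,W)$ is an exchangeable pair. Hence

$$W\sim\pi,\qquad\Pr(W_l\ne P_l\mid W)\le2\epsilon.\tag{5}$$

*Message length.* The sequence $Y',\psi,Y^1,W$ is a Markov chain with kernels $Q^*,Q,\Gamma_j$. So $p'$ is the conditional law of $W$ given $Y'$, and $\mathbb E\iota=I_j-I_{j+1}$. Also $(-\iota)^+\le2^{-\iota}$ and $\mathbb E2^{-\iota}\le1$. By (2), $\mathbb E\iota^+\le2\delta H/\epsilon+1$, and therefore

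$$\mathbb E(2\ell+1)\le4\delta H/\epsilon^2+2/\epsilon+2\log_2(1/\epsilon)+3\le4\delta H/\epsilon^2+5/\epsilon.$$

By ergodicity, this bounds the control rate.

*Decoding.* Condition on $Y^1$, $Y'$, $W$ and $\xi=E_W/p(W)$. The variable $\xi$ is a unit exponential independent of the other three. For $y\ne W$, the variable $E_y$ is an exponential conditioned to exceed $\xi p(y)$. So $E_y/p'(y)\le E_W/p'(W)$ has probability at most $p'(y)\xi2^\iota$.

The label of $y$ matches the broadcast independently with probability $2^{-\ell}$. Summing over $y$ and averaging over $\xi$ bounds the error probability by $2^{\iota-\ell}$. Markov's inequality for $\iota^+$ then gives

$$\Pr(\hat W\ne W\mid Y^1,W)\le2\epsilon.\tag{6}$$

*Reward.* Condition on $W$. Call a transmission *stray* if its pair is not in $M(W)$. Node 1 makes none, and the estimates of all other nodes have the same conditional law. So the probability of a stray transmission on channel $l$ is at most

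$$\sum_{f\notin M(W),\ f\text{ on }l}\Pr\big(f\in M(\hat W)\mid W\big)\le\Pr(\hat W\ne W\mid W)\le2\epsilon.$$

The first inequality holds because a schedule has at most one pair on $l$.

A pair of $M(W)$ is clear unless one of its two nodes decodes wrongly or its channel has a stray transmission. By (5) and (6), its expected contribution is at least $(1-8\epsilon)w_{mn}W_l$. The collision probability on $l$ is at most $1-W_l+2\epsilon$ if $M(W)$ uses $l$, and at most $2\epsilon$ otherwise.

Since $M(W)$ maximizes (3) and $W\sim\pi$, bound (4) holds with $\gamma=1-8\epsilon$ and $\eta=3\epsilon\ge2\epsilon+\delta$. A positive term of (3) has $w_{mn}>\delta X_l$. Lemma 1 completes the proof. ■

## IV. Lower Bound on the Control Rate

We now show that order $\delta H$ bits are necessary.

**Theorem 2:** *There is an absolute constant $\theta>0$ such that, for every large even $H$ and every $\delta\in(0,1/2]$, some network has the following properties.*

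1. *It has $L=2562H$ channels and entropy $H$, and all $\rho_l=0.1$. Each node lies in at most 10 pairs, and each channel in at most 2. Channels and sensing errors are independent, and (1) holds.*
2. *A fixed schedule that ignores all sensing has total throughput $R_0=(1537-2\theta)H$, while $R_0+\theta H/2\le R^*\le1537H$.*
3. *Every policy with control rate $b$ has total throughput at most*

$$R_0+\sqrt{(b+2)H/\delta}.\tag{7}$$

**Corollary 1:** *Fix a sufficiently small $\epsilon_0>0$. Consider all networks that satisfy (1), have entropy at most $H$, and have all $\rho_l\ge0.1$. For $\delta$ small enough and $\delta H$ large enough, the least control rate that suffices for throughput $(1-\epsilon_0)R^*$ within the collision thresholds on all of them is $\Theta(\delta H)$. The constants depend only on $\epsilon_0$.*

*Proof:* The upper bound is Theorem 1 with Remark 1. If $b+2\le\theta^2\delta H/16$, then (7) is at most $R^*-\theta H/4$, which gives the lower bound. ■

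*Remark 3:* The loss comes from disagreement between the nodes. On the same network, a central scheduler with one noisy view obtains at least $R_0+(1-2\delta)\theta H/2$.

### A. Network Construction

We use the standard graphs behind expander codes [18], [19, Ch. 8]. There is $\alpha\in(0,1)$ such that, for every large even $H$, some simple bipartite graph has $H$ *variables* of degree 5 and $H/2$ *checks* of degree 10, and every set of $s\le\alpha H$ variables has at least $3s$ neighbors. Counting its $5s$ edges shows that at least $s$ checks meet such a set exactly once.

A word $x\in\{\pm1\}^H$ *violates* a check if its product over that check is $-1$. Let $\nu(x)$ count the violated checks, and let $d$ be the Hamming distance. Applying the expansion property to the set where two words differ gives

$$d(x,z)\le\alpha H\ \Longrightarrow\ d(x,z)\le\nu(x)+\nu(z).\tag{8}$$

Put $\theta=\alpha/240$. In each slot the environment is a fresh uniform $\sigma\in\{\pm1\}^H$. Each node sees $\sigma$ with every coordinate flipped independently with probability $\delta$. (To put this in the form $Z(t)=\mathbf S(t-1)$, one can add $H$ inaccessible channels that display $\sigma$ one slot early.)

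The network uses the ring gadget from the reduction to three-dimensional matching [20].

*Rings.* Variable $i$ has a cycle of 2562 links, labeled $+$ and $-$ alternately. Each of these links has its own channel. Two adjacent links, both directed out of their common node $v_i$, are *probes*. The $+$ probe has idle probability $1-2\theta+2\theta\sigma_i$, and the $-$ probe has idle probability $1-2\theta$. All other channels are always idle.

*Test links.* For each check and each of the 512 sign patterns $y$ that violate it, add a link on two new nodes. For each variable $i$ of the check, this link may use the channel of one non-probe link of ring $i$ with label $y_i$. Different test links get different channels. This is possible because each ring has $5\cdot256=1280$ non-probe links of each label.

Every link carries its own commodity, with one arrival per slot. Collision probabilities never exceed $4\theta<0.1$, so the thresholds are inactive.

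### B. Analysis

The first lemma is the hypercontractive argument of [10], [11], in the form that we need.

**Lemma 2:** *Let $\sigma$ be uniform on a Boolean cube, and let $\sigma'$ be a copy with independent flips of probability $\delta\le1/2$. Let $h_z,f_z$ be $[0,1]$-valued functions with $\sum_zh_z\le1$, $\sum_zf_z\le D$ and $\mathbb Eh_z\le a\le1$. Then*

$$\sum_z\mathbb E[h_z(\sigma)f_z(\sigma')]\le\sqrt D\,a^{\delta/2}.$$

*Proof:* Put $p=1+(1-2\delta)^2$. The Bonami–Beckner inequality [21] states that $\|\mathbb E[h(\sigma)|\sigma']\|_2\le\|h\|_p$. So term $z$ is at most $(\mathbb Eh_z)^{1/p}(\mathbb Ef_z)^{1/2}$. Since $1/p-1/2\ge\delta(1-\delta)\ge\delta/2$, this is at most $a^{\delta/2}\sqrt{\mathbb Eh_z\,\mathbb Ef_z}$. Now apply Cauchy–Schwarz to the sum. ■

**Lemma 3:** *Let $\Psi_\tau$ be random variables indexed by a prefix-free set, with $\mathbb Ee^{\Psi_\tau}\le C$ for every $\tau$. Then any random index $\hat\tau$ satisfies $\mathbb E\Psi_{\hat\tau}\le\ln C+\mathbb E|\hat\tau|\ln2$.*

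*Proof:* Kraft's inequality gives $\mathbb E[2^{-|\hat\tau|}e^{\Psi_{\hat\tau}}]\le\sum_\tau2^{-|\tau|}C\le C$. Apply Jensen's inequality. ■

The main step concerns the function

$$\Phi(x,\sigma)=\theta\langle x,\sigma\rangle-\nu(x)/10.$$

It shows that nodes which avoid most local conflicts have in effect agreed on one global word, and that such a word cannot follow $\sigma$.

**Lemma 4:** *Let $x_i=f_i(\sigma^i)\in\{\pm1\}$, where the $f_i$ are arbitrary functions and $\sigma^1,\dots,\sigma^H$ are conditionally independent views of $\sigma$. Then for $s>0$,*

$$\Pr(\Phi(x,\sigma)\ge s)\le3e^{-2\delta s^2/H}.$$

*Proof:* Go through all words in order of increasing $\nu$. Keep a word as a *center* if it is more than $\alpha H$ away from every center kept so far. Every word $y$ is then within $\alpha H$ of a center $z(y)$ with $\nu(z(y))\le\nu(y)$. By (8), $d(y,z(y))\le2\nu(y)$.

Condition on $\sigma$, so that the $x_i$ are independent. Put

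$$\mu_i=\mathbb E[x_i|\sigma],\qquad u=\mathbb E[\nu(x)|\sigma],\qquad G=\mathbb E[\Phi|\sigma]=\theta\langle\mu,\sigma\rangle-u/10.$$

Let $\bar x_i$ be the sign of $\mu_i$, with ties broken arbitrarily.

A check is violated with probability $(1-\prod\mu_i)/2$, the product being over its variables. This is at least $(1-|\mu_i|)/2=\Pr(x_i\ne\bar x_i|\sigma)$ for each of those variables. Summing over all incidences gives $5\,\mathbb E[d(x,\bar x)|\sigma]\le10u$.

A check violated by $\bar x$ is violated by $x$ with probability at least $1/2$, so $\nu(\bar x)\le2u$. The center $z=z(\bar x)$ therefore satisfies

$$\mathbb E[d(x,z)\mid\sigma]\le2u+4u=6u.\tag{9}$$

Let $A_z$ be the set of $\sigma$ with center $z$ and $G\ge s/4$. These sets are disjoint. By (9), $\langle\mu,\sigma\rangle\le\langle z,\sigma\rangle+12u$. Since $12\theta\le1/10$, we get $G\le\theta\langle z,\sigma\rangle$. Hoeffding's inequality gives

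$$\Pr(A_z)\le\exp\big(-s^2/(32\theta^2H)\big).$$

Now feed one and the same view $\sigma'$ to all the functions, and write $f(\sigma')=(f_i(\sigma'))_i$. Given $\sigma$, each coordinate has the same law as $x_i$, so (9) also holds for $f(\sigma')$. On $A_z$ we have $G>0$, hence $u\le10\theta H$ and $6u\le\alpha H/4$.

Put $B_z=\{\sigma':d(f(\sigma'),z)\le\alpha H/2\}$. These sets are disjoint, because the centers are more than $\alpha H$ apart. By Markov's inequality, $\Pr(\sigma'\in B_z|\sigma)\ge1/2$ on $A_z$. Lemma 2 yields

$$\Pr(G\ge s/4)\le2\sum_z\Pr(\sigma\in A_z,\sigma'\in B_z)\le2e^{-\delta s^2/(64\theta^2H)}\le2e^{-2\delta s^2/H}.$$

Finally, changing one $x_i$ changes $\Phi$ by at most 1. The bounded differences inequality [22], applied given $\sigma$, shows that

$$\Pr(\Phi-G\ge3s/4)\le e^{-9s^2/(8H)}\le e^{-2\delta s^2/H}.$$

Adding the two bounds proves the lemma. ■

*Proof of Theorem 2:* Part 1 holds by construction.

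For part 2, take a word $x$ with $\nu(x)=0$, and activate the links labeled $x_i$ in each ring $i$. Every violating pattern differs from $x$ somewhere, so each of the $256H$ test links has a free channel. Given $\sigma$, the expected number of successes is

$$R_0+\theta\sum_i\sigma_i+\theta\langle x,\sigma\rangle.$$

The constant word $x=\mathbf 1$ gives $R_0$ on average.

The words with $\nu=0$ form a linear code of dimension at least $H/2$. Choose the codeword that agrees with $\sigma$ on a fixed information set. Outside that set, $x_i$ is independent of $\sigma_i$, so $\mathbb E\langle x,\sigma\rangle\ge H/2$. Using one view in place of $\sigma$ proves Remark 3. No schedule has more than $1537H$ pairs, which bounds $R^*$ from above.

For part 3, consider one slot of any policy. Put $x_i=1$ if $v_i$ transmits on its $+$ probe, and $x_i=-1$ otherwise. Call a ring *full* if 1281 of its links are clear. In a full ring these are exactly the links labeled $x_i$, and their expected number of successes is $1281-2\theta+\theta\sigma_i(1+x_i)$. A ring that is not full has at most 1280 successes, which is smaller by at least $1/2$.

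Suppose that $k$ rings are not full. At least $\nu(x)-5k$ violated checks involve only full rings. For each such check, the test link whose pattern agrees with $x$ has all ten channels occupied, so it is not clear.

Now $k/2+[\nu(x)-5k]^+\ge\nu(x)/10$. So, given $\sigma$ and the actions, the expected number of successes is at most

$$R_0+\theta\sum_i\sigma_i+\Phi(x,\sigma).\tag{10}$$

Condition on the common history and the shared bits, which are independent of $\sigma$ and the current views. For a fixed transcript $\tau$, the action of $v_i$ is a function of its view. Extend this function arbitrarily to views that are inconsistent with $\tau$. This defines a word $x^\tau$ to which Lemma 4 applies.

Put $\Psi_\tau=\delta(\Phi(x^\tau,\sigma)^+)^2/H$. Then

$$\mathbb Ee^{\Psi_\tau}\le1+\int_0^\infty3e^{-2y}e^y\,dy=4.$$

The actual word is $x^{\hat\tau}$, where $\hat\tau$ is the actual transcript. Lemma 3 gives $\mathbb E(\Phi^+)^2\le(\mathbb E|\hat\tau|+2)H/\delta$.

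Substitute this in (10), and average over histories and slots using the concavity of the square root. With stable backlogs, the throughput is at most the rate of successful transmissions. This proves (7). ■

## V. Removing the Control Channel in Matching Networks

Call a CRN a *matching network* if its pairs are the edges of a loopless multigraph whose matchings are exactly the schedules. Let $\Delta$ be the maximum degree of this multigraph. There are two basic examples.

- In a single-hop network with node-disjoint links, the multigraph joins links to channels.
- Consider a multi-hop network in which the links that can access any one channel have a node in common. Here the multigraph has one edge between $m$ and $n$ for each pair $(m,n,l)$. The network simulated in [1] is of this kind.

### A. Perturbed Max-Weight Algorithm

Let $\epsilon=1/k$ for an integer $k\ge60$. Put $\beta=\ln(1+4\Delta/\epsilon)$ and $J=\ln(1+k^k)$. In each slot the nodes share the following independent variables:

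- a shift $i_0$, uniform on $\{0,\dots,k-1\}$;
- for each edge, $\zeta_e\in[\epsilon,2\epsilon]$, with density proportional to $e^{-\beta x/\epsilon}$;
- for each vertex, $r_v$, which is 0 with probability $1-\epsilon$ and otherwise has density $1/(J(1+x))$ on $(0,k^k]$.

A vector $y\in[0,1]^L$ gives the edge $e=(m,n,l)$ a *gain* $g_e=w_{mn}y_l$ and a *cost* $c_e=X_l(1-y_l+\delta)$. The algorithm ***PMW*** has three steps.

1. For each integer $j$, put $s_j=k^{i_0+jk}$. *Band* $j$ consists of the edges with $s_j\le g_e<s_jk^{k-1}$ and $c_e\le(1-42\epsilon)g_e$.
2. Give each edge $e=uv$ of band $j$ the value $z_e=(1-42\epsilon+\zeta_e)g_e-c_e$ and the weight $z_e-s_j(r_u+r_v)$. Let $M_j$ be the maximum weight matching of the band, which is almost surely unique. Put $M=\bigcup_jM_j$.
3. Output the set $O$ of edges of $M$ that touch no edge of $M$ in a higher band.

Each node runs ***PMW*** on its own view and plays its part in the resulting schedule. The frames, virtual queues and congestion controller are those of Section III, with $\eta=\delta$.

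The bands follow Gupta and Peng [23]. The edge perturbations are used in the spirit of the isolation lemma [24].

### B. Performance Analysis

**Theorem 3:** *Consider a matching network that satisfies (1) with*

$$\delta\le\frac{\epsilon^7}{25\ln(1/\epsilon)\ln^2(1+4\Delta/\epsilon)},\tag{11}$$

*where $1/\epsilon\ge60$ is an integer. Then **PMW** has guarantee $(1-46\epsilon,\delta)$ and control rate zero.*

*Remark 4:* Condition (11) does not involve $N$, $K$, $L$, $H$ or the route lengths. ***PMW*** solves one matching problem per nonempty band, and it uses neither $\pi$ nor $Q$. By Theorem 2, no such statement holds for all networks in the model of [1], even at bounded degree.

The proof rests on the following lemma, where $g(A)=\sum_{e\in A}g_e$.

**Lemma 5:** *Let $(g,c)$ and $(g',c')$ agree outside an edge set $D$. Let $M$ and $M'$ be the results of step 2 with the same shared variables. Then*

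$$\mathbb Eg(M\setminus M')\le3\epsilon\,\mathbb Eg(M)+\frac{24J\beta^2}{\epsilon^5}\,\mathbb E\big[g(M\cap D)+g'(M'\cap D)\big].$$

Lemma 5 is proved in Appendix B, and Theorem 3 in Appendix C.

## VI. Further Discussions

### A. General Interference

The relative loss in Theorem 2 is a small constant. With spatial reuse and an arbitrary conflict graph, almost all of the throughput can be lost.

Split a fresh uniform $\sigma\in\{\pm1\}^{km}$ into $m$ blocks of $k$ bits. For each block $i$ and each $y\in\{\pm1\}^k$ there is a PU $(i,y)$, which is idle exactly when block $i$ equals $y$.

For each word $z$ with blocks $z_1,\dots,z_m$ and each $i$, there is a saturated link $(z,i)$ with its own transmitter. A transmission on it succeeds if PU $(i,z_i)$ is idle and no link with a different $z$ is active. There are no collision constraints. Each transmitter sees $\sigma$ through independent flips of probability $\delta\le1/2$.

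**Proposition 1:** *With exact information, this network has throughput $m$. If $k$ is fixed, $\delta m\to\infty$ and $b=o(\delta m)$, then every policy with control rate $b$ has throughput at most $(2^{-k}+o(1))m$.*

*Proof:* With exact information, activate the links with $z=\sigma$.

For the bound, fix $\gamma\in(0,1)$. Condition on the history and the shared bits, and consider the actions prescribed by a fixed transcript. Let $A_z$ be the event that at least $(2^{-k}+\gamma)m$ blocks of $\sigma$ agree with $z$. Then $\Pr(A_z)\le a$, where $a=e^{-2\gamma^2m}$.

Fix positions $i\ne i'$. Let $\mathcal B$ be the event that, for some $z$ with $\sigma\in A_z$, the links $(z,i)$ and $(z,i')$ are the only active links in these two positions.

Let $f_z$ indicate the views on which $(z,i)$ is active. Put $F=\sum_zf_z$ and $\bar F=\mathbb E[F(\sigma')|\sigma]$. Let $h_z(\sigma)$ be $\mathbf 1_{A_z}$ times the conditional probability that $(z,i')$ is the only active link in position $i'$. By conditional independence,

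$$\Pr(\mathcal B)\le\sum_z\mathbb E\big[h_z(\sigma)f_z(\sigma')\min\{1,e^{1-\bar F}\}\big].$$

Put $D=a^{-\delta/3}$. By Lemma 2, the views with $F\le D$ contribute at most $a^{\delta/3}$. By Markov's inequality, the others contribute at most $\mathbb E[\bar Fe^{1-\bar F}]/D\le a^{\delta/3}$.

Suppose that $\gamma m\ge2$ and that at least $(2^{-k}+\gamma)m$ transmissions succeed. Then $\mathcal B$ occurs for at least a fraction $\gamma^2/2$ of the choices of $i,i'$. So this event has probability at most $\vartheta=4\gamma^{-2}a^{\delta/3}$.

Apply Lemma 3 to $\ln(1/\vartheta)$ times its indicator, with $C=2$. Under the actual policy, the event has long-run frequency at most $(b+1)\ln2/\ln(1/\vartheta)=o(1)$. Since $\gamma$ is arbitrary, the claim follows. ■

### B. Scope of the Results

The results are scaling laws, and their constants are far from practical values. Theorem 1 bounds communication only, since ***BLUR*** may need exponential computation. The network of Theorem 2 has expander-like channel accessibility, and that of Proposition 1 has exponentially many links. We make no lower-bound claim for geometric networks.

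Both algorithms use the assumption that the sensors are statistically identical. We have not determined the best dependence on $\epsilon$ in Theorems 1 and 3.

## VII. Conclusions

Under the sensor model (1), the worst-case control rate for near-optimal scheduling is of order $\delta H$ when $\delta$ is small and $\delta H$ is large. With asymptotically less, a bounded-degree CRN can lose essentially the whole benefit of sensing. Matching networks with sufficiently accurate sensors need no per-slot control at all.

Two questions remain open: the exact fraction of capacity that survives in the worst case without control bits, and the control rate when the nodes have unequal sensors.

## Appendix A: Proof of Lemma 1

*Backlogs.* We use induction over frames. A queue that starts a frame at or below $V$ grows by at most $T(A_{max}+1)$. A queue that starts above $V$ admits nothing. It receives packets only if a neighbor's backlog exceeds its own by more than $T$, and then it receives at most $T$. So no backlog exceeds $U_{max}$. Also, a link is used only if its transmitter starts the frame with more than $T$ packets, so every transmission carries a packet.

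*Collisions.* If $X_l\ge U_{max}/\delta$ at the start of a frame, channel $l$ is unused in that frame. Hence $X_l(t)\le U_{max}/\delta+T$ at all times. Summing $C_l(t)\le X_l(t+1)-X_l(t)+\rho_l+\eta$ gives the collision bound.

*Throughput.* Let $r\in\Lambda$ attain $R^*(a)$, and let $R_n^c(t)$ denote the admissions. Below, $B_1$ and $B_2$ do not depend on $T$ or $V$.

Every queue changes by a bounded amount per slot. So the increase of $\frac12(\sum(U_n^c)^2+\sum X_l^2)$ over a frame is at most

$$B_1T^2+\sum_t\Big[\sum_{n,c}U_n^cR_n^c(t)-\mathrm{reward}(t)-\sum_lX_l(\rho_l+\eta)\Big].\tag{12}$$

Insert the randomized schedule that supports $r$ into (4). Using $w_{mn}\ge U_m^c-U_n^c-T$ and the net outflow conditions, the stationary expected reward is at least

$$\gamma\sum_{n,c}U_n^cr_n^c-LT-\sum_lX_l(\rho_l+\eta).$$

Condition on the state at the start of the frame. The expected reward given $\psi(t)$ is then a fixed function of $\psi(t)$, of size $O(V)$. The chain converges geometrically, so the expected total reward in the frame is within $B_2V$ of $T$ times the stationary value.

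The controller minimizes $(U_n^c-Va_n^c)R_n^c(t)$, and $0\le\gamma r\le\lambda$. So the expectation of this term is at most $(U_n^c-Va_n^c)\gamma r_n^c$.

Substituting in (12), the expected increase minus $V\,\mathbb E\sum_{t,n,c}a_n^cR_n^c(t)$ is at most

$$(B_1+L)T^2+B_2V-TV\gamma R^*(a).$$

Sum over frames, divide by $TV$ times their number, and take the limit inferior. ■

## Appendix B: Proof of Lemma 5

Fix the shift and a band $j$. Since $M\setminus M'\subseteq\bigcup_j(M_j\setminus M_j')$, it suffices to prove the inequality for $M_j$ and $M_j'$. We now call these $M$ and $M'$.

Write $\varrho_v=s_jr_v$. Set $z_e=0$ for edges outside the band, so that $M$ is optimal among all matchings of the multigraph. Do the same in the primed instance. Then $0\le z\le g$, $0\le z'\le g'$, and $z=z'$ outside $D$. Let $\omega$ and $\omega'$ be the two weight functions, and put

$$\mathcal E=\omega(M)-\omega(M')+\omega'(M')-\omega'(M).$$

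The penalties $\varrho_v$ cancel, so

$$\mathcal E\le g(M\cap D)+g'(M'\cap D).\tag{13}$$

*Step 1: vertex prices.* Let $F_v$ be the optimal weight with vertex $v$ deleted. Let $F_v+p_v$ be the optimal weight with $\varrho_v$ set to zero. The price $p_v\ge0$ does not depend on $\varrho_v$, and $\omega(M)=F_v+[p_v-\varrho_v]^+$. Define $F_v'$ and $p_v'$ likewise.

The components $C$ of $M\triangle M'$ are paths and cycles. We have $\mathcal E=\sum_C\mathcal E_C$, where

$$\mathcal E_C=[\omega(M)-\omega(M\triangle C)]+[\omega'(M')-\omega'(M'\triangle C)]\ge0.$$

Suppose that $p_v'<\varrho_v<p_v$. Then $M$ covers $v$ and $M'$ does not, so $v$ is an end of a path $C$. Since $M\triangle C$ misses $v$, the first bracket is at least $p_v-\varrho_v$. Since $M'\triangle C$ covers $v$, the second is at least $\varrho_v-p_v'$. Thus $\mathcal E_C\ge|p_v-p_v'|$. The case $p_v<\varrho_v<p_v'$ is symmetric.

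Let $\Theta_v$ be $|p_v-p_v'|$ times the probability, over $\varrho_v$ alone, that $\varrho_v$ lies strictly between $p_v$ and $p_v'$. A path has only two ends, so

$$\sum_v\mathbb E\Theta_v\le2\,\mathbb E\mathcal E.\tag{14}$$

*Step 2: total gain of the band.* The band splits into at most $2\Delta$ matchings. Each of its edges has $z_e\ge\epsilon g_e$, and has both penalties zero with probability at least $1/2$. Since $g(M)\ge\omega(M)$,

$$\mathbb Eg(M)\ge\frac{\epsilon}{4\Delta}\sum_{e\text{ in the band}}g_e.\tag{15}$$

*Step 3: three cases.* Put $\kappa=\epsilon^2/(2\beta)$, and fix an endpoint $v=v(e)$ of every edge. We split the edges $e\in M\setminus M'$ into three classes.

(a) *$\varrho_v>0$.* The event $e\in M$ is decreasing in $\varrho_v$, so $\Pr(e\in M,\varrho_v>0)\le\epsilon\Pr(e\in M)$. This class has expected gain at most $\epsilon\,\mathbb Eg(M)$.

(b) *$\varrho_v=0$ and $|p_v-p_v'|\le\kappa g_e$.* Condition on all variables except $\zeta_e$. Up to a null set, $e\in M$ exactly when $\zeta_e$ exceeds some $x_0\in[\epsilon,2\epsilon]$. Likewise, $e\notin M'$ exactly when $\zeta_e$ is below some threshold.

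Between these thresholds, $p_v$ has slope $g_e$ in $\zeta_e$ and $p_v'$ is constant. This is because $F_v$ and $F_v'$ do not involve $e$. So the case confines $\zeta_e$ to an interval of length at most $2\kappa$ above $x_0$.

The density of $\zeta_e$ is decreasing, and at $x$ it equals $(\beta/\epsilon)\big(\Pr(\zeta_e>x)+\epsilon/(4\Delta)\big)$. The conditional probability of the case is therefore at most $\epsilon\big(\Pr(\zeta_e>x_0)+\epsilon/(4\Delta)\big)$. By (15), this class has expected gain at most $2\epsilon\,\mathbb Eg(M)$.

(c) *$\varrho_v=0$ and $|p_v-p_v'|>\kappa g_e$.* Removing $e$ from $M$ shows that $p_v\le g_e$. So the interval between $p_v$ and $p_v'$ contains a subinterval of $[0,2g_e]$ of length $\kappa g_e$.

Since $s_j\le g_e$ and $2g_e\le s_jk^k$, the law of $\varrho_v$ has density at least $\epsilon/(3Jg_e)$ on that subinterval. Hence $\Theta_v\ge\epsilon\kappa^2g_e/(3J)$. Each vertex meets at most one edge of $M$. By (14), this class has expected gain at most

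$$\frac{6J}{\epsilon\kappa^2}\,\mathbb E\mathcal E=\frac{24J\beta^2}{\epsilon^5}\,\mathbb E\mathcal E.$$

Adding the three classes and using (13) proves the lemma. ■

## Appendix C: Proof of Theorem 3

Every edge in a band has $\delta X_l\le c_e<g_e\le w_{mn}$. By Lemma 1, it remains to verify (4).

Let $g,c,M,O$ be computed from the true $\psi\sim\pi$. Let $g',c',M',O'$ be computed from one view, with the same shared variables. Let $D$ be the set of pairs whose channel that view misreads. Put $A=\mathbb Eg(M)$, $A'=\mathbb Eg'(M')$ and $\bar A=\max\{A,A'\}$.

*Agreement.* The two parts of (1) give $\mathbb Eg(M\cap D)\le\delta A$ and $\mathbb Eg'(M'\cap D)\le\delta A'$. Since $24J\le25k\ln k$, condition (11) implies $24J\beta^2\delta/\epsilon^5\le\epsilon$. It also implies $\delta\le\epsilon$. Applying Lemma 5 in both directions gives

$$\mathbb Eg(M\setminus M')\le5\epsilon\bar A,\qquad\mathbb Eg'(M'\setminus M)\le5\epsilon\bar A.$$

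It follows that $|A-A'|\le6\epsilon\bar A$, and so $A'\ge0.9\bar A$.

An edge $f\in M$ touches at most two edges of $M$ that lie $i$ bands below it. Each of these has gain at most $k^{-i}g_f$. Hence $g(M\setminus O)\le3\epsilon g(M)$, and the same holds in the primed instance.

Every edge of $O\setminus O'$ lies in $M\setminus M'$, in $M\cap D$, or in $(M'\setminus O')\setminus D$. Therefore

$$\mathbb Eg(O\setminus O')\le9\epsilon\bar A,\qquad\mathbb Eg(O)\ge A'-9\epsilon\bar A.\tag{16}$$

*Gain.* Jointly with $\psi$ and the shared variables, the output of each node has the same law as $O'$. A pair $e\in O$ on channel $l$ is clear unless one of its two nodes omits it, or some node transmits on another pair on $l$. Given $\psi$ and the shared variables, the last event has probability at most

$$\sum_{f\ne e,\ f\text{ on }l}\Pr(f\in O')\le\Pr(e\notin O').$$

By (16), the expected gain of the clear pairs is at least

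$$\mathbb Eg(O)-3\,\mathbb Eg(O\setminus O')\ge A'-36\epsilon\bar A\ge(1-40\epsilon)A'.$$

*Cost.* By (1), $\mathbb E[1-P_l\mid Y]\le1-Y_l+\delta$. Sum over the pairs, taking each with the view of its own transmitter. This gives $\mathbb E\sum_lX_lC_l\le\mathbb Ec'(O')\le\mathbb Ec'(M')$.

*Comparison.* The expected reward is thus at least $\mathbb E[(1-40\epsilon)g'(M')-c'(M')]$. Since $\zeta_e\le2\epsilon$, this is at least the expected sum of the optimal weights of the primed bands.

Let $M^*$ be a schedule, depending only on $\psi$, that maximizes $(1-42\epsilon)g-c$ and has only positive terms. Keep those of its edges that lie outside $D$, fall in a band, and have both penalties zero. Given $\psi$, each edge is kept with probability at least $1-4\epsilon$. The kept edges form a feasible matching in each primed band.

So the expected reward is at least

$$(1-4\epsilon)\,\mathbb E\big[(1-42\epsilon)g(M^*)-c(M^*)\big]\ \ge\ \mathbb E\max_{\tilde M}\big[(1-46\epsilon)g(\tilde M)-c(\tilde M)\big],$$

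where $\tilde M$ ranges over all schedules. A schedule uses each channel at most once, so the terms $\delta X_l$ in $c(\tilde M)$ total at most $\delta\sum_lX_l$. This proves (4) with $\gamma=1-46\epsilon$ and $\eta=\delta$. ■
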